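# The optimal rate of line and directional simulation for arbitrary failure domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Directional simulation and line sampling estimate a failure probability $P_f$ by locating the failing part of each of $n$ lines. We determine their best possible rate when no regularity is assumed. For a standard Gaussian input in dimension $p\ge2$ and exact line searches, we construct unbiased estimators with variance $O(P_f\,n^{-p/(p-1)})$ for every Borel failure domain. One of them is stratified directional simulation from a random pole.

At fixed confidence, the least number of searches, adaptive or not, that guarantees relative error $\varepsilon$ for probabilities of size $P$ is $(\varepsilon^2P)^{-(1-1/p)}$, up to a factor $O(p)$. Fixed poles reach this exponent if and only if $p$ of them are affinely independent. Otherwise the worst-case cost has the order of crude Monte Carlo. For independent continuous inputs and prescribed coordinate sections, the exponent is given by a fractional covering number.

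Finally, if the failure function is convex, concave or monotone along each coordinate line, the same exponent holds for the number of function calls. In fixed dimension and for sufficiently rare Gaussian events, this count is optimal up to a logarithm.

## 1 Introduction

In structural reliability, a random input $X\in\mathbb R^p$ of known law and a failure function $G$ define a failure domain $F=\{G<0\}$. The quantity of interest is
$$P_f=\mathbb P(X\in F).$$
Munoz Zuniga, Garnier, Remy and de Rocquigny (2012) [1] study its estimation under four constraints, which we restate as follows.

- **(C0)** The model is expensive, so queries to it are the resource to be saved.
- **(C1)** No regularity of $G$ is available.
- **(C2)** The probability $P_f$ is small.
- **(C3)** The estimate must come with an error bound that can be trusted.

Their method, adaptive directional stratification (ADS), searches for the failing intervals on rays issued from the origin. It stratifies the directions into quadrants and learns the allocation from a pilot sample. They prove central limit theorems at rate $n^{-1/2}$, where $n$ is the number of rays.

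This leaves open the question raised by the four constraints. How many line searches does a guaranteed relative error require, and how should the lines be placed?

Directional simulation goes back to Deák (1980) [2], and line sampling was developed by Koutsourelakis et al. (2004) [3]. Later variants include the sampling by flats of Ebeida et al. (2014) [4] and the sequential scheme of Cheng et al. (2022) [5]. Faster rates for methods that integrate exactly along lines have been obtained for regular integrands, for instance by Singh et al. (2017) [6] and He (2017) [7]. Gilbert et al. (2021) [8] show that the smoothing used in such analyses can fail without monotonicity. With point evaluations and no regularity, the Monte Carlo cost cannot be improved in order, by arguments of Bakhvalov (1959) [9] and Dagum et al. (2000) [10].

It is classical that lines *hit* a small set more easily than points do. The inequality of Loomis and Whitney (1949) [11] gives the exponent $1-1/p$ for that purpose, and Finner (1992) [12] extends it to general coordinate sections. We show that the same exponent applies to the whole Monte Carlo cost $1/(\varepsilon^2P)$, precision included, and that it cannot be lowered. To our knowledge, this minimax problem had not been solved.

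Section 2 sets the framework. Section 3 treats freely chosen lines, and section 4 treats prescribed sections and poles. Section 5 converts searches into calls to $G$. Section 6 discusses the results, and all proofs are in section 7.

## 2 Preliminary: searches, error control and lower bounds

Throughout, $p\ge2$, $d=p-1$, and $F$ is a Borel set. Unless stated otherwise, $X$ has the standard Gaussian law $\gamma$, with density $\varphi$. We write $\|f\|^2=\mathbb Ef(X)^2$, so that $\|\mathbf 1_F\|^2=P_f$.

A *search* along a line $\ell$ returns $F\cap\ell$. A *method* chooses its queries one after another, using internal randomness and the previous answers, and then returns a number $\hat P$. Its *cost* is the supremum over $F$ of the expected number of queries.

We fix a probability level $P\in(0,1/4]$, a precision $\varepsilon\in(0,1/10]$ and a risk $\delta\in(0,1/20]$. A method is *reliable* if, for every $F$,
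$$\mathbb P\big(|\hat P-P_f|\le\varepsilon\max(P,P_f)\big)\ge1-\delta .$$
We set
$$L=\ln\frac1\delta,\qquad N=\frac{L}{\varepsilon^2P}.$$
Thus $N$ is the order of the cost of crude Monte Carlo.

A variance bound proportional to $P_f$ is enough to meet (C3), by the usual median argument recalled in section 7.1.

**Proposition 1** *Suppose that an unbiased estimator has variance at most $P_f/M$ for every $F$. Let $\hat P$ be the median of $R$ independent copies, where $R$ is the least odd integer with $R\ge8L$. Then $R\le9L$, and the interval*
$$\{t\ge0:\ |\hat P-t|\le2\sqrt{t/M}\}$$
*contains $P_f$ with probability at least $1-\delta$. If $M\ge4/(\varepsilon^2P)$, the method is reliable.*

Most of our lower bounds follow from one testing argument, in the tradition of [9, 10]. Its proof is in section 7.2.

**Proposition 2** *Let $C_1,\dots,C_T$ be disjoint sets, each of probability at most $1/(3N)$, with total probability $S\ge4P$. Consider instances indexed by $\eta\in\{0,1\}^T$, with failure domains $F_\eta=\bigcup_{\eta_i=1}C_i$. Suppose that the answer to each query is determined by at most $W$ bits $\eta_i$, whose indices depend only on the query. Then every method that is reliable on these instances has cost at least*
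$$\frac{NS}{120\,W}.$$

## 3 Stratified simulation along random lines

### 3.1 General principle

Stratifying the lines removes the slow variations of the integrand. Integrating along a line removes its fast oscillations, except those whose frequency is almost orthogonal to the line. If the orientation is random, a given high frequency is rarely in that position. The two operations together therefore damp every frequency.

The underlying fact is that the X-ray transform gains half a derivative; see Natterer (1986) [13]. We use it in two ways. The first stays close to ADS, and the second gives constants independent of the dimension.

### 3.2 The random pole estimator: definition and properties

Let $m\ge1$ be an integer and $h=2/m$. Cut each of the $2p$ faces of $[-1,1]^p$ into $m^d$ cubes of side $h$. This defines $n=2pm^d$ cones, which refine the quadrants when $m$ is even.

Draw one pole $Z\sim\gamma$ and, independently, one uniform point $A_i$ in each cube. Define
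$$\hat I^{\,\rm pole}=h^d\sum_{i=1}^n\int_0^\infty f(Z+tA_i)\,\varphi(Z+tA_i)\,t^d\,dt .$$
For $f=\mathbf 1_F$, each term is a known weight integrated over the failing part of one ray. The following result is proved in section 7.3.

**Proposition 3** *For every $f\in L^2(\gamma)$, the estimator $\hat I^{\,\rm pole}$ is unbiased for $\mathbb Ef(X)$, and*
$$\operatorname{Var}\hat I^{\,\rm pole}\le2^p\kappa_p\Big(\frac{2p}{n}\Big)^{p/(p-1)}\|f\|^2,$$
*where*
$$\kappa_p=\sqrt{2/\pi}\ \sup_x\ \varphi(x)\sum_{j=1}^p\mathbb E|x_j-Z_j|^{p+1}<\infty .$$

Theorem 3 will show that no such bound is possible if the pole stays at the origin.

### 3.3 The parallel line estimator: definition and properties

We now place parallel lines on a lattice. The variance formula for a shifted lattice goes back to Kendall (1948) [14]. Randomizing the lattice to obtain an $L^2$ bound is an idea found, for point evaluations, in Ullrich (2017) [15].

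Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. For a lattice $\Lambda$, let $|\Lambda|$ be its covolume and $\Lambda^*$ its dual. The lattices we need are constructed in section 7.4.

**Proposition 4** *For every $c>0$ there is a random lattice $\Lambda\subset\mathbb R^d$ such that $\mathbb E|\Lambda|^{-1}=1/c$ and, for every Borel $\psi\ge0$,*
$$\mathbb E\sum_{\zeta\in\Lambda^*\setminus\{0\}}\psi(\zeta)\le2c\int_{|\zeta|\ge(c\omega_d)^{-1/d}}\psi(\zeta)\,d\zeta .$$

We split the space into shells on which $\varphi$ is nearly constant. For $k\ge0$ and a parameter $M>0$, set
$$S_k=\{2k\le|x|^2<2k+2\},\qquad R_k=\sqrt{2k+2},\qquad u_k=f\varphi\mathbf 1_{S_k},$$
$$w_k=\frac{e^{-k}(k+1)^{p/2}}{\Gamma(p/2+1)},\qquad n_k=(3eMw_k)^{d/p},\qquad c_k=\frac{\omega_dR_k^d}{n_k}.$$
Independently for each $k$, draw:

- a lattice $\Lambda_k$ from Proposition 4 with $c=c_k$;
- a uniform shift $V_k$ modulo $\Lambda_k$;
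- an independent uniform orthogonal $p\times p$ matrix $\Theta_k$.

Define
$$\hat I^{\,\rm par}=\sum_{k\ge0}|\Lambda_k|\sum_{\substack{y\in\Lambda_k+V_k\\|y|<R_k}}\ \int_{\mathbb R}u_k\big(\Theta_k(y,t)\big)\,dt .$$
Its properties are proved in section 7.5.

**Proposition 5** *For every $p\ge2$ and $f\in L^2(\gamma)$, the estimator $\hat I^{\,\rm par}$ is unbiased and has variance at most $\|f\|^2/M$. Its expected number of lines is at most $100\,M^{1-1/p}$.*

### 3.4 Optimality

Our main result is proved in section 7.6.

**Theorem 1** *Let $X$ be standard Gaussian in dimension $p\ge2$. Let $n^*$ be the least cost of a reliable method that may search arbitrary lines. Then*
$$\frac{N^{1-1/p}}{300\,p}\le n^*\le3600\,L^{1/p}N^{1-1/p}.$$
*The upper bound is attained by a method that chooses all its lines in advance.*

For fixed $p$ and $\delta$, the cost therefore has exact order $(\varepsilon^2P)^{-(1-1/p)}$. By Chebyshev's inequality, the root mean square rate $n^{-p/(2(p-1))}$ of Propositions 3 and 5 cannot be improved uniformly over $F$.

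The factor $L^{1/p}$ cannot simply be dropped. The next result, proved in section 7.7, shows that for fixed $p$ and $\varepsilon$ and small $P$, the upper bound is also optimal in $\delta$, up to a factor $\ln\ln(1/\delta)$.

**Proposition 6** *There is $c_p>0$ such that, if $\varepsilon P\le c_p$, then*
$$n^*\ge c_p\,\frac{L}{\ln L}\,(\varepsilon P)^{-(1-1/p)} .$$

## 4 An extension to prescribed sections and poles

A model may be easy to solve along certain variables only, so that random orientations are unavailable. A different construction then applies.

### 4.1 Coordinate sections

Let $X_1,\dots,X_p$ be independent real random variables with arbitrary laws. Let $\mathcal B$ be a family of proper subsets of $\{1,\dots,p\}$ whose union is the whole set. A *section query* chooses $B\in\mathcal B$, fixes the coordinates outside $B$, and returns the integrand as a function of the coordinates in $B$. Singletons give coordinate lines.

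For $l\in\mathbb R_+^p$, write $l(B)=\sum_{j\in B}l_j$ and $|l|=\sum_jl_j$. Define $\rho\in(1,\infty)$ by
$$\frac1\rho=\min_{\theta\ge0,\ |\theta|=1}\ \max_{B\in\mathcal B}\theta(B). \tag{1}$$
By linear programming duality, $\rho$ is the fractional covering number of $\mathcal B$. Let $\mathcal A$ be the polytope of minimizers in (1), and let $s$ be its dimension. If $\mathcal B$ consists of all sets of size $k<p$, the only minimizer is uniform, so $\rho=p/k$ and $s=0$.

For each $j$, draw an independent sequence of copies of $X_j$, and let $Q_j^r$ be the empirical measure of its first $2^r$ terms. Set $\Delta_j^0=Q_j^0$ and $\Delta_j^r=Q_j^r-Q_j^{r-1}$ for $r\ge1$. For $l\in\mathbb N_0^p$, define
$$Y_l=\int f\,d\big(\Delta_1^{l_1}\otimes\dots\otimes\Delta_p^{l_p}\big),\qquad g(l)=\max_{B\in\mathcal B}l(B)-\frac{|l|}{\rho}\ge0 .$$
For an integer $K\ge1$, the estimator is
$$\hat I^{\,\rm sec}=\sum_{|l|\le K+g(l)}Y_l .$$

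The differences $Y_l$ are those of Smolyak (1963) [16] and of the multi-index method of Haji-Ali et al. (2016) [17]. They are applied here to the product-form averages studied by Kuntz et al. (2022) [18]. For two variables, correcting a grid average by exact row and column means is the debiasing idea that Gopalan et al. (2025) [19] use in a communication problem.

The additional observation is that a grid of any shape lies on few sections, provided $B$ is chosen to suit that shape. It leads to the next two results, proved in sections 7.8 and 7.9.

**Proposition 7** *For independent inputs and square-integrable $f$, the estimator $\hat I^{\,\rm sec}$ is unbiased. It uses at most $CK^s2^{(1-1/\rho)K}$ sections, and its variance is at most $CK^s2^{-K}\|f\|^2$. The constant $C$ depends only on $p$ and $\mathcal B$.*

**Theorem 2** *Suppose that the inputs are independent and have continuous distribution functions. The least cost $n^*_{\mathcal B}$ of a reliable method using section queries satisfies*
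$$c\,N^{1-1/\rho}\le n^*_{\mathcal B}\le C\,L^{1/\rho}N^{1-1/\rho}(\ln N)^{2s},$$
*where $c,C>0$ depend only on $p$ and $\mathcal B$.*

The upper bounds extend to an input law with a known density $w\le C_0$ relative to a product probability measure. One applies Proposition 7 to $fw$, which multiplies the variance bound by $C_0$.

### 4.2 Fixed poles

A projective change of variables turns lines through $p$ affinely independent poles into coordinate lines. This gives the following dichotomy, proved in section 7.10.

**Theorem 3** *Let $X$ be standard Gaussian. Let $\mathcal Z\subset\mathbb R^p$ be nonempty, and allow only searches along lines that meet $\mathcal Z$. Let $n^*_{\mathcal Z}$ be the least cost of a reliable method.*

*(a) If $\mathcal Z$ does not contain $p$ affinely independent points, then*
$$N/120\le n^*_{\mathcal Z}\le37N .$$

*(b) If it does, there is a constant $C_{\mathcal Z}$, depending only on $p$ and $\mathcal Z$, such that*
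$$\frac{N^{1-1/p}}{300\,p}\le n^*_{\mathcal Z}\le C_{\mathcal Z}\,L^{1/p}N^{1-1/p}.$$

Case (a) includes every directional method based at the origin, whatever its strata, allocation or number of learning steps.

## 5 Application: counting calls to the failure function

For an arbitrary Borel set, an exact search is an idealization. However, $\hat I^{\,\rm sec}$ needs only the sign of $G$ at finitely many points of each line. Under a qualitative assumption on each variable, bisection finds these signs exactly.

Let $\mathcal G$ be the class of Borel functions whose restriction to every coordinate line is convex, concave or monotone. The type may change from line to line and need not be known. No bound on a derivative is assumed. In this section a query is one evaluation of $G$. The following theorem is proved in section 7.11.

**Theorem 4** *There are constants $c_p,C_p>0$ with the following properties.*

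*(a) Let the inputs be independent and let $M\ge2$. There is an estimator that makes at most $C_pM^{1-1/p}\ln M$ calls and, for every $G\in\mathcal G$, is unbiased with variance at most $P_f/M$. Hence some method is reliable on $\mathcal G$ with at most*
$$C_p\,L^{1/p}N^{1-1/p}\ln N$$
*calls.*

*(b) Let $X$ be standard Gaussian and suppose that $NP^p\le c_p$. Every method that is reliable for all $C^\infty$ functions convex in each variable separately has cost at least $c_pN^{1-1/p}$. This holds even if a call returns all derivatives of $G$ at the point.*

Since $NP^p=LP^{p-1}/\varepsilon^2$, the condition in (b) holds at any fixed precision and risk once $P$ is small enough.

## 6 Discussion and conclusion

Under (C1), combining stratification with integration along lines improves the rate of convergence: $n$ well-placed lines are worth about $n^{p/(p-1)}$ independent points. For rays, the decisive choice is the pole, which must be randomized or replaced by $p$ fixed poles. A learning step cannot improve the exponent, although it can for integration over other classes, as shown by Heinrich (2024) [20].

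The gain decreases with the dimension. For $P=10^{-6}$, $\varepsilon=0.1$ and $\delta=0.05$, we have $N\approx3\times10^8$, while $N^{1-1/p}$ is about $2\times10^4$, $4\times10^5$ and $6\times10^6$ for $p=2,3,5$. These are worst-case orders. They do not contradict the good behaviour of ADS on the hyperplanes tested in [1].

The constants have not been optimized, and no numerical comparison is claimed. Only queries are counted, not arithmetic operations. Three gaps remain: the factor $p$ in Theorem 1, the exact joint dependence on $\varepsilon$ and $\delta$, and the logarithms in Theorems 2 and 4.

## 7 Proofs

We use the Fourier transform $\hat u(\zeta)=\int u(x)e^{-2\pi ix\cdot\zeta}dx$, and $\|\cdot\|_2$ denotes the Lebesgue $L^2$ norm.

### 7.1 Proof of Proposition 1

By Chebyshev's inequality, each copy is farther than $2\sqrt{P_f/M}$ from $P_f$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the copies are so with probability at most $e^{-R/8}\le\delta$.

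If $M\ge4/(\varepsilon^2P)$, then
$$2\sqrt{P_f/M}\le\varepsilon\sqrt{PP_f}\le\varepsilon\max(P,P_f).$$
Finally, $R\le8L+2\le9L$. ∎

### 7.2 Proof of Proposition 2

Let $q_0=P/S\le1/4$ and $q_1=(1+6\varepsilon)q_0\le2/5$. Under $\mathbb P_j$, let the bits be independent Bernoulli variables of parameter $q_j$.

Then $P_f$ is a sum of independent variables with values in $[0,1/(3N)]$. Its mean is $P$ under $\mathbb P_0$ and $(1+6\varepsilon)P$ under $\mathbb P_1$. Since $e^{-\varepsilon^2PN}=\delta$, the multiplicative Chernoff bounds give
$$\mathbb P_0\big(P_f>(1+\varepsilon)P\big)\le\delta,\qquad\mathbb P_1\big(P_f<(1-\varepsilon)(1+6\varepsilon)P\big)\le\delta .$$

Outside these events, an estimate within the required tolerance satisfies
$$\hat P\le(1+\varepsilon)^2P\le(1+2.1\varepsilon)P\quad\text{under }\mathbb P_0,$$
$$\hat P\ge(1-\varepsilon)^2(1+6\varepsilon)P\ge(1+2.8\varepsilon)P\quad\text{under }\mathbb P_1 .$$
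Thus the event $\{\hat P\le(1+2.5\varepsilon)P\}$ has probability at least $1-2\delta$ under $\mathbb P_0$ and at most $2\delta$ under $\mathbb P_1$.

At each query, reveal to the method all the bits that determine the answer. Let $D$ be the Kullback–Leibler divergence of the law of its observations and internal randomness under $\mathbb P_0$ from their law under $\mathbb P_1$. The data processing inequality and $\delta\le1/20$ give
$$D\ge(1-4\delta)\ln\frac{1-2\delta}{2\delta}\ge\frac L2 .$$

Once its internal randomness is fixed, the method is a decision tree on finitely many independent bits. By the chain rule, $D$ is the expected number of revealed bits under $\mathbb P_0$, multiplied by the divergence of one bit. That divergence is at most
$$\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le60\,\varepsilon^2q_0 .$$
A method of cost $n$ therefore satisfies $60\,\varepsilon^2q_0Wn\ge L/2$, which is the claim. ∎

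### 7.3 Proof of Proposition 3

Let $u=f\varphi$. Consider the face $\{(y,1):y\in[-1,1]^d\}$, and define, for all $y\in\mathbb R^d$,
$$\xi(y)=\int_0^\infty u\big(Z+t(y,1)\big)\,t^d\,dt .$$
The change of variables $x=Z+t(y,1)$ has Jacobian $t^d$. Hence $\xi\in L^1$, and the terms of this face have conditional mean equal to the integral of $u$ over the corresponding cone. Summing over the faces gives $\mathbb E(\hat I^{\,\rm pole}\mid Z)=\int u$. It remains to bound the mean conditional variance.

Extend the cubes of the face to a tiling of $\mathbb R^d$, and let $\Pi$ average a function over each cube. The face contributes at most $h^d\|(I-\Pi)\xi\|_2^2$ to the conditional variance.

For $v\in H^1(\mathbb R^d)$, the Poincaré inequality on cubes gives
$$\|(I-\Pi)v\|_2\le\frac h\pi\|\nabla v\|_2=\big\|2h|\zeta|\hat v\big\|_2 .$$
The Heinz inequality [21] states that if $A,B$ are nonnegative self-adjoint operators with $\|Bv\|\le\|Av\|$ on the domain of $A$, then $\|B^{1/2}v\|\le\|A^{1/2}v\|$ on the domain of $A^{1/2}$. Since $I-\Pi$ is an orthogonal projection, we obtain
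$$\|(I-\Pi)\xi\|_2^2\le2h\int|\zeta|\,|\hat\xi(\zeta)|^2d\zeta . \tag{2}$$
Here $\xi\in L^2$ whenever the right side is finite, because $\hat\xi$ is bounded.

Write $x=(x',x_p)$ and $Z=(Z',Z_p)$. Condition on $Z_p$ and set $t=x_p-Z_p$. On $\{t>0\}$, the map $x\mapsto(x'/t,1/t)$ has Jacobian $t^{-(p+1)}$. It sends $u\,dx$ to a measure with a density $U\in L^1\cap L^2$ that does not depend on $Z'$, and
$$\|U\|_2^2=\int_{t>0}u(x)^2\,t^{p+1}dx .$$
Moreover,
$$\hat\xi(\zeta)=\int_{t>0}u(x)\,e^{-2\pi i\zeta\cdot(x'-Z')/t}dx=\hat U(\zeta,-\zeta\cdot Z').$$
For $\zeta\ne0$, the variable $\zeta\cdot Z'$ has density at most $1/(\sqrt{2\pi}|\zeta|)$. By Plancherel's theorem,
$$\mathbb E_{Z'}\int|\zeta|\,|\hat\xi(\zeta)|^2d\zeta\le\frac{\|U\|_2^2}{\sqrt{2\pi}} .$$

Insert this in (2), average over $Z_p$ and sum over the $2p$ faces:
$$\operatorname{Var}\hat I^{\,\rm pole}\le\sqrt{2/\pi}\;h^p\int f^2\varphi^2\sum_j\mathbb E|x_j-Z_j|^{p+1}dx\le\kappa_ph^p\|f\|^2 .$$
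We conclude with $h=2(2p/n)^{1/d}$. ∎

### 7.4 Proof of Proposition 4

Let $d\ge2$. By the mean value theorem of Siegel (1945) [22], the lattices $\Lambda^*$ of covolume $1/c$ carry a probability measure such that, for all Borel $\psi\ge0$,
$$\mathbb E\sum_{\zeta\in\Lambda^*\setminus\{0\}}\psi(\zeta)=c\int\psi .$$
The open ball of radius $(c\omega_d)^{-1/d}$ thus contains one nonzero point of $\Lambda^*$ on average. Such points come in opposite pairs, so there is none with probability at least $1/2$. Conditioning on this event gives the result.

Let $d=1$. Take $\Lambda^*=\tau\mathbb Z$, with $\tau$ uniform on $[T,2T)$ and $T=2/(3c)$. Then $\mathbb E|\Lambda|^{-1}=\mathbb E\tau=1/c$. The intensity of the nonzero dual points at $\zeta$ is
$$\frac1T\sum_{|\zeta|/(2T)<j\le|\zeta|/T}\frac1j .$$
It vanishes for $|\zeta|<T$, and $T\ge1/(2c)=(c\omega_1)^{-1}$. If $j_0$ is the smallest index in the sum, all indices are below $2j_0$, so the sum is at most $1$. The intensity is therefore at most $1/T\le2c$. ∎

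### 7.5 Proof of Proposition 5

Fix $k$ and condition on $\Lambda_k$ and $\Theta_k$. The function
$$\xi(y)=\int u_k(\Theta_k(y,t))\,dt$$
is square-integrable and vanishes for $|y|\ge R_k$. Its transform is $\hat\xi(\zeta)=\hat u_k(\Theta_k(\zeta,0))$.

As a function of $V_k$, the $k$-th term of the estimator has Fourier coefficients $\hat\xi(\zeta)$, $\zeta\in\Lambda_k^*$. Its conditional mean is therefore $\int u_k$, and its conditional variance is $\sum_{\zeta\in\Lambda_k^*\setminus\{0\}}|\hat\xi(\zeta)|^2$.

For $\psi\ge0$, polar coordinates give
$$\mathbb E\int_{\mathbb R^d}\psi(\Theta_k(\zeta,0))\,d\zeta=\frac{d\,\omega_d}{p\,\omega_p}\int_{\mathbb R^p}\frac{\psi(\zeta)}{|\zeta|}\,d\zeta .$$
With Proposition 4 and Plancherel's theorem, the variance $v_k$ of the $k$-th term satisfies
$$v_k\le2c_k(c_k\omega_d)^{1/d}\,\frac{d\,\omega_d}{p\,\omega_p}\,\|u_k\|_2^2=\frac{2d}{p}\Big(\frac{\omega_d}{\omega_p}\Big)^2\omega_d^{2/d}\cdot\omega_pR_k^p\,n_k^{-p/d}\,\|u_k\|_2^2 .$$

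The inequalities $\Gamma(x+\frac12)^2\le x\Gamma(x)^2$ and $\Gamma(x+1)\ge(x/e)^x$ give
$$\Big(\frac{\omega_d}{\omega_p}\Big)^2\le\frac{p+1}{2\pi},\qquad\omega_d^{2/d}\le\frac{2\pi e}{d}.$$
The factor before the dot is thus at most $2e(p+1)/p\le3e$. On $S_k$ we have $\omega_pR_k^p\,\varphi\le w_k$. Hence
$$v_k\le3e\,w_k\,n_k^{-p/d}\int_{S_k}f^2d\gamma=\frac1M\int_{S_k}f^2d\gamma .$$
The terms are independent, so their sum converges in $L^2$ and has the stated mean and variance bound.

The expected number of lines for shell $k$ is $\omega_dR_k^d/c_k=n_k$. Let $a=d/p\in[1/2,1)$. For $t\in[k+1,k+2]$ we have $w_k\le e^{2-t}t^{p/2}/\Gamma(p/2+1)$. Therefore
$$\sum_kw_k^a\le\frac{e^{2a}}{\Gamma(p/2+1)^a}\int_0^\infty e^{-at}t^{d/2}dt=e^{2a}\,\frac{\Gamma(d/2+1)}{\Gamma(p/2+1)^a}\,a^{-d/2-1}.$$
The ratio of Gamma functions is at most $1$ by log-convexity, and $a^{-d/2}\le\sqrt e$. Since $(3e^3)^a/a$ increases on $[1/2,1]$,
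$$\sum_kn_k\le3e^{7/2}M^a\le100M^a .$$
In particular, the number of lines is almost surely finite. ∎

### 7.6 Proof of Theorem 1

Propositions 1 and 5 with $M=4N/L$ give a reliable method of cost at most
$$900L\,(4N/L)^{1-1/p}\le3600\,L^{1/p}N^{1-1/p}.$$

For the lower bound, let $m=\lceil(3N)^{1/p}\rceil$, and cut each axis into $m$ intervals of equal Gaussian probability. The resulting boxes have probability at most $1/(3N)$.

Along a line, the interval index of each coordinate is monotone, so it changes at most $m-1$ times. A line thus meets at most
$$1+p(m-1)\le1+\sqrt3\,pN^{1/p}\le2.5\,pN^{1/p}$$
boxes. Apply Proposition 2 with $S=1$. ∎

### 7.7 Proof of Proposition 6

On $[0,1]^p$ we have $\varphi\ge\varphi_*:=(2\pi e)^{-p/2}$. Assume $\varepsilon P\le\varphi_*/8$, and partition $[0,1)^p$ into cubes of side $1/m$, where
$$m=\big\lfloor(\varphi_*/(8\varepsilon P))^{1/p}\big\rfloor\ge1 .$$
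A set occupying at least half of one cube has probability at least $4\varepsilon P$.

Run a reliable method of cost $n$ on the empty failure domain. A line meets at most $pm$ cubes, so some cube $Q$ is met by at most $npm^{1-p}$ searched lines on average. Let $k=\lfloor4npm^{1-p}\rfloor$. With probability at least $3/4-\delta\ge1/2$, at most $k$ lines meet $Q$ and $\hat P\le\varepsilon P$.

Cut $Q$ into $r^p$ equal small cubes, with $r=4p(k+1)$. Call the convex hull of two closed small cubes a *tube*. There are at most $r^{2p}$ tubes, and the intersection of any line with $Q$ lies in one of them. A tube is a small cube swept along a segment, so it occupies a fraction at most $(1+pr)r^{-p}\le2p/r$ of $Q$.

There is therefore a fixed list of $k$ tubes such that, with probability at least $\frac12r^{-2pk}$, these tubes contain every searched point of $Q$ and $\hat P\le\varepsilon P$.

Let $F$ be $Q$ with these tubes removed. It occupies at least half of $Q$, so $P_f\ge4\varepsilon P$. On the event just described, the run on $F$ coincides with the run on the empty set, and its error exceeds $\varepsilon\max(P,P_f)$. Hence $\delta\ge\frac12r^{-2pk}$, that is,
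$$2pk\ln\big(4p(k+1)\big)\ge L-\ln2 .$$
This forces $k\ge c\,L/\ln L$, with $c>0$ depending only on $p$. The claim follows from $n\ge km^{p-1}/(4p)$. ∎

### 7.8 Proof of Proposition 7

Let $t(l)=K+g(l)-|l|$ and $\mathcal I=\{l\in\mathbb N_0^p:t(l)\ge0\}$. This set contains $0$. Since $g(l)\le(1-1/\rho)|l|$, its elements satisfy $|l|\le\rho K$. We have $\mathbb EY_0=\mathbb Ef(X)$ and $\mathbb EY_l=0$ for $l\ne0$, so the estimator is unbiased.

*Variance.* For functions $v,v'$ of one variable, the covariance of $Q_j^rv$ and $Q_j^{r'}v'$ is $2^{-\max(r,r')}\operatorname{Cov}(v(X_j),v'(X_j))$. Consequently, for $r,r'\ge1$,
$$\mathbb E\big[\Delta_j^rv\ \Delta_j^{r'}v'\big]=\mathbf 1_{r=r'}\,2^{-r}\operatorname{Cov}\big(v(X_j),v'(X_j)\big).$$
Also $\mathbb E[\Delta_j^0v\,\Delta_j^0v']=\mathbb E[v(X_j)v'(X_j)]$.

Let $E_j$ denote integration in the $j$-th variable. Taking tensor products, we find that if $l$ and $l'$ have the same support $J$, then
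$$\mathbb E[Y_lY_{l'}]=\mathbf 1_{l=l'}\,2^{-|l|}\,\Big\|\prod_{j\in J}(I-E_j)f\Big\|^2 .$$
The last norm is at most $\|f\|$.

The sum of the $Y_l$ over $\{0,\dots,r\}^p$ is the average of $f$ over a full grid. Two grid points are independent unless they share an index, so this average has variance at most $p2^{-r}\|f\|^2$. It converges to $\mathbb Ef(X)$ in $L^2$.

The error of the estimator is thus $-\sum_{l\notin\mathcal I}Y_l$. Grouping the terms by support and using the Cauchy–Schwarz inequality, we get
$$\operatorname{Var}\hat I^{\,\rm sec}\le2^p\|f\|^2\sum_{l\notin\mathcal I}2^{-|l|}=2^{p-K}\|f\|^2\sum_{l\notin\mathcal I}2^{-g(l)-|t(l)|}. \tag{3}$$

*Cost.* The term $Y_l$ uses a grid with $2^{l_j}$ points in coordinate $j$. This grid lies on $2^{|l|-l(B)}$ sections of type $B$. Choose $B$ maximizing $l(B)$, and let $\alpha=1-1/\rho$. The total number of sections is at most
$$\sum_{l\in\mathcal I}2^{\alpha|l|-g(l)}=2^{\alpha K}\sum_{l\in\mathcal I}2^{-\alpha t(l)-g(l)/\rho}. \tag{4}$$

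*Counting.* The zeros of $g$ in $\mathbb R_+^p$ form the cone generated by $\mathcal A$, namely
$$\mathcal C=\{l\ge0:\ l(B)-|l|/\rho\le0\text{ for all }B\in\mathcal B\}.$$
By Hoffman (1952) [23], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\operatorname{dist}(l,\mathcal C)\le Cg(l)$ for $l\ge0$.

Let $r\ge1$ and suppose that $g(l)+|t(l)|\le r$. Then $\big||l|-K\big|\le r$, so $l$ lies within distance $O(r)$ of $K\mathcal A$. This polytope is covered by $O(K^s)$ unit balls, so there are $O(K^sr^p)$ such indices.

The summands on the right of (3) and (4) decay exponentially in $g(l)+|t(l)|$. Both sums are therefore $O(K^s)$. ∎

### 7.9 Proof of Theorem 2

Let $M=4N/L$, and take the least $K\ge1$ for which the variance bound of Proposition 7 is at most $\|f\|^2/M$. Then $K=O(\ln N)$ and $2^K=O(M(\ln N)^s)$. One copy of the estimator uses $O(M^{1-1/\rho}(\ln N)^{2s})$ sections, and Proposition 1 gives the upper bound.

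For the lower bound, take $\theta\in\mathcal A$. Cut the $j$-th axis into $m_j=\lceil(3N)^{\theta_j}\rceil$ intervals of equal probability. Each box has probability at most $1/(3N)$. A section of type $B$ meets at most
$$\prod_{j\in B}m_j\le2^p(3N)^{1/\rho}$$
boxes. Apply Proposition 2 with $S=1$. ∎

### 7.10 Proof of Theorem 3

(a) The set $\mathcal Z$ lies in an affine subspace $H$ of dimension $p-2$. Each $x\notin H$ lies in exactly one hyperplane containing $H$. This hyperplane is described by an angle in $[0,\pi)$, whose law under $\gamma$ has no atom.

Cut the range of this angle into $\lceil3N\rceil$ intervals of equal probability, and let the $C_i\subset\mathbb R^p\setminus H$ be the corresponding sets. A line meeting $H$ meets at most one $C_i$. Proposition 2 with $S=W=1$ gives the lower bound.

Every point lies on an admissible line. Crude Monte Carlo with $\lceil4N/L\rceil$ points, combined with Proposition 1, gives the upper bound.

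(b) The lower bound follows from Theorem 1. For the upper bound, take affinely independent $z_1,\dots,z_p\in\mathcal Z$, and a point $z_0$ outside their affine hull. Let $b_0,\dots,b_p$ be the associated barycentric coordinates, and set $y_j=b_j/b_0$ for $1\le j\le p$. Outside null sets this is a bijection, with inverse
$$x(y)=\frac{z_0+\sum_iy_iz_i}{1+\sum_iy_i}.$$
We have
$$x(y)-z_j=\frac{z_0-z_j+\sum_{i\ne j}y_i(z_i-z_j)}{1+\sum_iy_i}.$$
The numerator does not depend on $y_j$. So when $y_j$ alone varies, $x(y)$ stays on a line through $z_j$.

The absolute Jacobian of $x(y)$ is a constant times $|1+\sum_iy_i|^{-(p+1)}=|b_0|^{p+1}$. Also,
$$|b_0|\Big(1+\sum_j|y_j|\Big)=\sum_{i=0}^p|b_i|\le C(1+|x|).$$
Since $\varphi(x)(1+|x|)^{p+1}$ is bounded, the density of $y(X)$ is at most
$$C'\Big(1+\sum_j|y_j|\Big)^{-(p+1)}\le C'\prod_{j=1}^p(1+|y_j|)^{-1-1/p}.$$
Each factor is integrable. Hence the law of $y(X)$ has a known bounded density $w$ relative to a product probability measure.

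Apply Proposition 7, with singletons, to $\mathbf 1_F(x(y))\,w(y)$, defined as zero where $1+\sum_iy_i=0$. Its mean is $P_f$, and its second moment is at most $P_f\sup w$. Each of its coordinate sections is obtained from one admissible search. Here $\rho=p$ and $s=0$, and Proposition 1 concludes. ∎

### 7.11 Proof of Theorem 4

(a) Apply Proposition 7 to $\mathbf 1_F$, with singletons and with $2^K$ of order $M$. It uses $O(M^{1-1/p})$ coordinate lines. On each, we need the signs of the values $v_1,\dots,v_J$ of $G$ at $J\le2^{pK}$ distinct ordered points. It suffices to find them with $O(\ln(2J))$ calls.

If the restriction is convex, its successive slopes are nondecreasing. Bisection on the sign of $v_{i+1}-v_i$ then finds an index before which the sequence decreases and after which it is nondecreasing. Run this search, and also the symmetric search for a concave restriction. Each returns some index after $O(\ln(2J))$ calls, whatever the true type.

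The two indices cut the sequence into at most three pieces, each of which is monotone. Indeed, the first index ensures this in the convex case, the second in the concave case, and any indices do in the monotone case. On each piece, evaluating the endpoints and bisecting determines all the signs.

This computes $\hat I^{\,\rm sec}$ exactly. Proposition 1 gives the reliable method.

(b) Let $h=(3N)^{-1/p}\le1$. Fix a smooth function $\psi\ge0$, compactly supported in the open unit ball, with $\psi(0)>0$ and $\partial_j^2\psi\le2$ for all $j$.

Let $a_1,\dots,a_T$ be a maximal $2h$-separated subset of $\{x:\sum_jx_j=0,\ |x|\le1\}$. A volume comparison gives $T\ge(2h)^{-d}$. For $\eta\in\{0,1\}^T$, define
$$G_\eta(x)=\Big(\sum_jx_j\Big)^2+\frac{h^2\psi(0)}2-h^2\sum_{i=1}^T\eta_i\,\psi\Big(\frac{x-a_i}{h}\Big).$$
The bumps have disjoint supports, so $\partial_j^2G_\eta\ge0$ for every $j$. For the same reason, the value and all derivatives at a given point depend on at most one bit.

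The failure domain is $\bigcup_{\eta_i=1}(a_i+hE)$, where
$$E=\Big\{v:\ \Big(\sum_jv_j\Big)^2+\frac{\psi(0)}2<\psi(v)\Big\}$$
is a nonempty open subset of the unit ball. The sets $a_i+hE$ lie in the ball of radius $2$. Their probabilities are therefore between $c\,h^p$ and $(2\pi)^{-p/2}\omega_ph^p\le1/(3N)$.

Their total probability satisfies $S\ge c'N^{-1/p}$, with $c'>0$ depending only on $p$. If $NP^p\le(c'/4)^p$, then $S\ge4P$. Proposition 2 with $W=1$ gives a cost of at least $c'N^{1-1/p}/120$. ∎
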